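# Unavoidable Accumulation of Rounding Errors in Solving Linear Equations One Row at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vector method of Purcell, which is Goldfarb's modification algorithm (10.2), solves $n$ linear equations by reading each row once and keeping about $n^2/4$ numbers. We ask how accurate any one-pass method can be if it carries only this many $w$-bit words from row to row. For large $n$ and $2\log_2 n\le w\le n$, the least root-mean-square normwise backward error that a randomized method can guarantee is shown to be of exact order $w^{1/4}2^{-w}$. For deterministic methods it is of order $w^{1/2}2^{-w}$, to within a factor $\log w$.

Thus rounding errors accumulate under every way of organizing the computation, and for large $w$ random rounding is more accurate than every deterministic scheme. The lower bounds already hold for triangular matrices of condition number at most 2. In all of the bounds, the arithmetic and scratch space used while a row is being processed are unrestricted.

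**1. Introduction.** The subject of this paper is the conflict between storage and accuracy in methods that take in a linear system one equation at a time. Goldfarb [8, Section 12] observes that his algorithms (8.6) and (10.2) need one row per iteration and at most $n^2/4+n+2$ storage locations, a count that goes back to Purcell [11]. He defers a full discussion of their rounding errors. We determine how small these errors could be made by any improvement that retains both features.

The answer can be anticipated by an informal count. After $k$ rows, algorithm (10.2) holds an array of $k(n+1-k)$ numbers, and each new row modifies it by a matrix of rank one. By giving up a few bits of each $w$-bit word, one can make room for about $n/w$ rows and postpone their modifications. Storage is this tight only while $k$ is within about $n/\sqrt w$ of $n/2$, so about $\sqrt w$ roundings of the whole array matter. If they are independent, they cost a factor $w^{1/4}$. If they reinforce one another, they cost a factor $w^{1/2}$. Our main task is to prove that no representation of the data escapes this count.

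Lower bounds on one-pass storage have been given by other authors. Dagan, Kur and Shamir [4] showed, in the model used here, that a small constant residual requires $\Omega(n^2)$ bits. We obtain the first two terms of the storage needed for backward error $2^{-L}$, when $2\log_2 n\le L\le n/2$. The second term measures the accumulation of error, and we know of no earlier bound that detects it.

The results are stated in Section 2. The lower bounds are proved in Sections 3 to 6, and the methods giving the upper bounds are found in Section 7. Limitations and related work are discussed in Sections 8 and 9.

**2. Row Methods and Their Accuracy.** A prime denotes transposition, $\|\cdot\|$ the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $|\cdot|_1$ the sum of the moduli of the entries. Logarithms are to base 2. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

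Consider a real system $Ax=b$ with $A$ nonsingular of order $n$, and let $\bar A=[A,\,-b]$. A *row method with $S$ bits* computes states $s_k\in\{0,1\}^S$ and an answer $\hat x$ by

$$s_0=0,\qquad s_k=f_k(s_{k-1},\ \text{row } k \text{ of }\bar A,\ \omega),\qquad \hat x=f(s_n,\omega).$$

Here $f_k$ and $f$ are arbitrary Borel functions, and $\omega$ is a random variable independent of the data. The method is *deterministic* if it does not use $\omega$. The backward error of $\hat x$ is

$$\beta=\frac{\|A\hat x-b\|}{\|\bar A\|\,(1+\|\hat x\|^2)^{1/2}}\le 1 .$$

This is the least relative change in $\bar A$ that makes $\hat x$ exact. The *error of a method on a class of systems* is the supremum of $(\mathbb E\beta^2)^{1/2}$ over that class.

Let $\mathcal T_n$ be the class in which $A$ is unit upper triangular, $\|A-I\|\le 1/3$, and $b$ is a coordinate vector. These matrices have condition number at most 2.

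THEOREM 2.1. *There is an absolute constant $w_0$ with the following property. Let $w_0\le w\le n$, and let a row method with $S\le wn^2/4+3n^2$ bits have error $\eta$ on $\mathcal T_n$. Then*

$$\eta\ge c\,w^{1/4}2^{-w}.\tag{2.1}$$

*If the method is deterministic, then*

$$\eta\ge c\,\frac{w^{1/2}}{\log w}\,2^{-w}.\tag{2.2}$$

The allowance for $S$ covers $n^2/4+n+2$ words of $w$ bits, together with a permutation vector for pivoting.

THEOREM 2.2. *Let $n$ be sufficiently large and $2\log n\le w\le n$. There is a row method with at most $wn^2/4$ bits whose error on the class of all nonsingular systems is at most $Cw^{1/4}2^{-w}$. There is a deterministic one whose error is at most $Cw^{1/2}2^{-w}$.*

COROLLARY 2.3. *Let $n$ be sufficiently large and $2\log n\le L\le n/2$. The least number of bits with which a row method attains error $2^{-L}$, either on $\mathcal T_n$ or on all nonsingular systems, is*

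$$\tfrac14n^2\big(L+\tfrac14\log L+O(1)\big).$$

*For deterministic methods it is*

$$\tfrac14n^2\big(L+\tfrac12\log L+O(\log\log L)\big).$$

*Proof.* Apply the two theorems with $w=L+\frac14\log L\mp C$. In the deterministic case, use $w=L+\frac12\log L-\log\log L-C$ and $w=L+\frac12\log L+C$. ∎

**3. A Family of Triangular Systems.** Throughout Sections 3 to 6 we assume the hypotheses of Theorem 2.1, with $w_0$ sufficiently large. Choose an integer $T$ of the same parity as $n$ with $n/\sqrt w\le T\le 2n/\sqrt w$, and put

$$m=(n-T)/2,\qquad a=1/(36\sqrt n).$$

Then $2m\le n\le 3m$ and $1/(a\sqrt m)<63$. Let $Z$, $P$ and $Q$ be $m\times m$, $m\times T$ and $T\times m$ matrices of independent standard normal variables. For $q=1,\dots,m$ consider

$$A=\begin{bmatrix}I&-aP&-aZ\\0&I&-aQ\\0&0&I\end{bmatrix},\qquad b=\begin{bmatrix}0\\0\\e_q\end{bmatrix},\qquad x=\begin{bmatrix}a\Theta e_q\\aQe_q\\e_q\end{bmatrix},\tag{3.1}$$

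where $\Theta=Z+aPQ$. Call the data *admissible* if $\|[P,Z]\|\le6\sqrt n$ and $\|Q\|\le6\sqrt n$. In that case (3.1) belongs to $\mathcal T_n$.

The norm of an $i\times j$ standard normal matrix exceeds $\sqrt i+\sqrt j+r$ with probability at most $e^{-r^2/2}$ [5]. Hence the data are inadmissible with probability at most $2e^{-8n}$.

Let $M_t$, for $0\le t\le T$, be the state after $m+t$ rows. It does not depend on $q$. Put $\varepsilon=C_0\max(\eta,e^{-2n})$, where $C_0$ is a large absolute constant.

LEMMA 3.1. *For some fixed value of $\omega$ there are functions $\tilde\Theta$ and $\tilde Q$ of $M_T$ such that*

$$\mathbb E\|\tilde\Theta-\Theta\|_F^2+\mathbb E\|\tilde Q-Q\|_F^2\le m^2\varepsilon^2.\tag{3.2}$$

*If the method is deterministic, then in addition every column of $\tilde\Theta-\Theta$ has length at most $\varepsilon\sqrt m$ for all admissible data.*

*Proof.* The last $m$ rows depend only on $q$. Hence $M_T$ and $\omega$ determine the answer $\hat x$ for every $q$. Let $\tilde x$ be the projection of $\hat x$ on the ball of radius $3/2$ about the origin.

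For admissible data, $\|A^{-1}\|\le3/2$, $\|x\|\le3/2$ and $\|\bar A\|\le5/3$, so

$$\|\hat x-x\|\le\tfrac52\beta\big(\tfrac52+\|\hat x-x\|\big).$$

If $\beta\le1/5$, this gives $\|\tilde x-x\|\le\|\hat x-x\|\le15\beta$. Otherwise $\|\tilde x-x\|\le3\le15\beta$.

Since $\mathbb E\|x\|^4\le C$, the inadmissible data contribute at most $Ce^{-4n}$ to $\mathbb E\|\tilde x-x\|^2$. Take the first two blocks of $\tilde x/a$ as the $q$th columns of $\tilde\Theta$ and $\tilde Q$. Summing over $q$ gives (3.2) on the average over $\omega$, and hence for some $\omega$. For a deterministic method, $\beta\le\eta$ on all admissible data, which gives the last assertion. ∎

We fix this $\omega$. Since $C_0e^{-2n}<2^{-w}$ and $w_0$ is large, it suffices to prove (2.1) and (2.2) with $\varepsilon$ in place of $\eta$. We may therefore also assume that

$$\varepsilon\le w2^{-w}.\tag{3.3}$$

Subscripts on $P$ will select columns, and subscripts on $Q$ will select rows. Define

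$$Z_t=Z+aP_{\le t}Q_{\le t},\qquad U_{jl}=Z_l-Z_j=aP_{(j,l]}Q_{(j,l]},\qquad F_t=(Q_{\le t},P_{>t}).$$

Thus $Z_0=Z$ is carried into $Z_T=\Theta$ by $T$ rank-one modifications. A random variable or event is *determined by time $t$* if it depends only on $(Z,P,Q_{\le t})$. It is then independent of $Q_{>t}$. The state $M_t$ is of this kind.

The next lemma says that, once $F_t$ is given, the state has only $w+O(1)$ bits left for each entry of $Z_t$.

LEMMA 3.2. *For each $t$ there is a set $\mathcal L_t$ of states, depending only on $F_t$, such that*

$$\Pr(M_t\in\mathcal L_t)\ge0.99,\qquad \mathbb E|\mathcal L_t|\le2^{wm^2}e^{Cm^2}.$$

*Proof.* Let

$$\hat Q(M_t)=\mathbb E[Q_{\le t}\mid M_t],\qquad \hat P(M_t,Q_{\le t})=\mathbb E[P_{>t}\mid M_t,Q_{\le t}].$$

Now $M_T$ is a function of $M_t$ and of the independent matrix $Q_{>t}$. Hence (3.2) gives $\mathbb E\|Q_{\le t}-\hat Q\|_F^2\le m^2\varepsilon^2$. Since $\Theta=Z_t+aP_{>t}Q_{>t}$, it also gives

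$$\begin{aligned}m^2\varepsilon^2&\ge\mathbb E\big\|\Theta-\mathbb E[\Theta\mid M_t,Q]\big\|_F^2\\&=\mathbb E\big\|Z_t-\mathbb E[Z_t\mid M_t,Q_{\le t}]\big\|_F^2+a^2m\,\mathbb E\|P_{>t}-\hat P\|_F^2 .\end{aligned}$$

Put $R=1000m\varepsilon$, and let $\mathcal L_t$ consist of the states $s$ with

$$\|Q_{\le t}-\hat Q(s)\|_F\le R,\qquad\|P_{>t}-\hat P(s,Q_{\le t})\|_F\le R.$$

Markov's inequality proves the first assertion.

A standard normal vector $G$ in $d$ dimensions satisfies, for every $v$,

$$\Pr(\|G-v\|\le R)\le e^{R^2/2\varepsilon^2}\,\mathbb E\,e^{-\|G-v\|^2/2\varepsilon^2}\le e^{Cm^2}\varepsilon^d.$$

For a fixed state $s$, apply this to $P_{>t}$ given $Q_{\le t}$, and then to $Q_{\le t}$. Summing over $s$ gives $\mathbb E|\mathcal L_t|\le2^S\varepsilon^{mT}e^{Cm^2}$.

Since $n^2/4=m^2+mT+T^2/4$, we have $S\le wm^2+wmT+4n^2$. The second assertion now follows from (3.3) and $T\log w\le Cm$. ∎

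**4. The Smoothing Effect of Rank-One Modifications.** We shall show that a sufficiently long run of modifications spreads out any approximation to $Z_t$ so finely that the states in $\mathcal L_t$ cannot represent it without further error.

Let $g_\sigma$ be the density of an $m\times m$ matrix of independent normal variables with mean zero and variance $\sigma^2$. Let the $m\times m$ random matrix $Y$ and the event $\mathcal E$ be determined by time $t$. Put

$$\mu(\cdot)=\Pr(Y\in\cdot\,,\ \mathcal E\mid F_t),\qquad \hat\mu(\Omega)=\int e^{i\langle\Omega,y\rangle}\mu(dy),$$

where $\langle\Omega,y\rangle=\operatorname{tr}\Omega'y$. We measure the concentration of $Y$ at scale $\sigma$ by

$$\begin{aligned}J_t(Y,\mathcal E;\sigma)&=\mathbb E\iint g_\sigma(y_1-y_2)\,\mu(dy_1)\,\mu(dy_2)\\&=(2\pi)^{-m^2}\,\mathbb E\int|\hat\mu(\Omega)|^2e^{-\sigma^2\|\Omega\|_F^2/2}\,d\Omega .\end{aligned}\tag{4.1}$$

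The second form shows that $J_t$ is nonincreasing in $\sigma$.

LEMMA 4.1. *Let all the matrices and events below be determined by time $t$.*

(a) $J_t(Z_t,\mathcal E;\sigma)\le1$.

(b) *If $0<\theta\le1$, $\tilde{\mathcal E}\subset\mathcal E$, and $\|\tilde Y-Y\|_F\le\theta\sigma m$ on $\tilde{\mathcal E}$, then*

$$J_t(\tilde Y,\tilde{\mathcal E};\sigma)\le e^{3\theta m^2}J_t(Y,\mathcal E;\sigma).$$

(c) *If $Y$ is a function of $(M_t,F_t)$ and $p=\Pr(\mathcal E,\ M_t\in\mathcal L_t)$, then*

$$J_t(Y,\mathcal E;\sigma)\ge p^2(2^w\sigma)^{-m^2}e^{-Cm^2}.$$

*Proof.* (a) The matrix $Z$ is independent of $(P,Q)$, so $\mu$ has a density bounded by 1.

(b) Take two copies of the data that are independent given $F_t$. Let $D$ and $\tilde D$ be the differences of the two values of $Y$ and of $\tilde Y$. When both copies lie in $\tilde{\mathcal E}$,

$$\|\tilde D\|_F^2\ge\frac{\|D\|_F^2}{1+\theta}-\frac{\|\tilde D-D\|_F^2}{\theta}\ge\frac{\|D\|_F^2}{1+\theta}-4\theta\sigma^2m^2.$$

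Hence $g_\sigma(\tilde D)\le(1+\theta)^{m^2/2}e^{2\theta m^2}g_{\sigma\sqrt{1+\theta}}(D)$. Take expectations and use the monotonicity in $\sigma$.

(c) Let $p_F=\Pr(\mathcal E,\ M_t\in\mathcal L_t\mid F_t)$. The measure $\mu$ puts mass at least $p_F$ on a set of at most $|\mathcal L_t|$ points. Keeping only $y_1=y_2$ in (4.1), and using the Cauchy–Schwarz inequality twice, we obtain

$$J_t\ge g_\sigma(0)\,\mathbb E\big(p_F^2/|\mathcal L_t|\big)\ge g_\sigma(0)\,p^2/\mathbb E|\mathcal L_t|,$$

with $0/0$ read as 0. Now apply Lemma 3.2. ∎

LEMMA 4.2. *Let $Y$ and $\mathcal E$ be determined by time $j$. Let $l=j+h\le T$, $0<\theta\le1$ and $0<\tau\le\sigma$. If*

$$\Big(\frac{15\sigma}{\theta\tau}\Big)^{2m}\Big(\frac{63\sigma}{\theta}\Big)^{h}\le\frac12,\tag{4.2}$$

*then*

$$J_l(Y+U_{jl},\mathcal E;\tau)\le4e^{2\theta m^2}J_j(Y,\mathcal E;\sigma).$$

*Proof.* Write $P_*=P_{(j,l]}$ and $Q_*=Q_{(j,l]}$, and condition on $(Q_{\le j},P_{>l})$. To specify $F_j$ it remains to give $P_*$, and to specify $F_l$ it remains to give $Q_*$. Let $\mu_{P_*}$ and $\nu_{Q_*}$ be the measures occurring in $J_j$ and $J_l$, respectively. Since $Q_*$ is independent of everything determined by time $j$,

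$$\hat\nu_{Q_*}(\Omega)=\mathbb E_{P_*}\big[\hat\mu_{P_*}(\Omega)\,e^{ia\langle\Omega,P_*Q_*\rangle}\big].$$

Let $G_1$ and $G_2$ be independent copies of $P_*$. Then

$$\mathbb E_{Q_*}|\hat\nu_{Q_*}(\Omega)|^2=\mathbb E\Big[\hat\mu_{G_1}(\Omega)\,\overline{\hat\mu_{G_2}(\Omega)}\,e^{-a^2\|\Omega'(G_1-G_2)\|_F^2/2}\Big].$$

Bound the modulus of the product of the two transforms by the mean of their squared moduli. For either $G_i$ fixed, the expectation of the exponential over the other is at most $\det(I+a^2\Omega\Omega')^{-h/2}$. Therefore

$$J_l(Y+U_{jl},\mathcal E;\tau)\le(2\pi)^{-m^2}\,\mathbb E\int|\hat\mu(\Omega)|^2\rho(\Omega)\,d\Omega,\tag{4.3}$$

where

$$\rho(\Omega)=\det(I+a^2\Omega\Omega')^{-h/2}\,e^{-\tau^2\|\Omega\|_F^2/2}.$$

We majorize $\rho$ by translates of the weight in (4.1). Put $R=3m/\tau$ and $\gamma=\theta m/\sigma$. For $0\le r\le m$ and $k\ge1$, the matrices of rank at most $r$ and Frobenius norm at most $kR$ have a $\gamma$-net $\mathcal N_{rk}$ with

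$$|\mathcal N_{rk}|\le(5kR/\gamma)^{2mr}=\big(15k\sigma/(\theta\tau)\big)^{2mr}.$$

To see this, factor such a matrix into an $m\times r$ matrix of spectral norm at most 1 and an $r\times m$ matrix of Frobenius norm at most $kR$. Then use, with $\xi=\gamma/(kR)\le1$, the fact that a unit ball in $mr$ dimensions has a $\xi/2$-net of at most $(5/\xi)^{mr}$ points.

Given $\Omega$, choose $k$ with $(k-1)R\le\|\Omega\|_F<kR$. Let $r$ be the number of its singular values exceeding $\gamma/\sqrt m$. Since $a\gamma/\sqrt m\ge\theta/(63\sigma)$,

$$\rho(\Omega)\le c_{rk}:=(63\sigma/\theta)^{hr}e^{-9m^2(k-1)^2/2}.$$

Discarding the other singular values changes $\Omega$ by at most $\gamma$ in Frobenius norm. Thus $\Omega$ is within $2\gamma$ of $\mathcal N_{rk}$. Since $\sigma^2(2\gamma)^2/2\le2\theta m^2$, it follows that, for all $\Omega$,

$$\rho(\Omega)\le e^{2\theta m^2}\sum_{r,k}c_{rk}\sum_{\Omega_0\in\mathcal N_{rk}}e^{-\sigma^2\|\Omega-\Omega_0\|_F^2/2}.\tag{4.4}$$

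By (4.2),

$$\sum_{r,k}c_{rk}|\mathcal N_{rk}|\le\sum_{r\ge0}2^{-r}\sum_{k\ge1}k^{2m^2}e^{-9m^2(k-1)^2/2}\le4.$$

Finally,

$$(2\pi)^{-m^2}\int|\hat\mu(\Omega)|^2e^{-\sigma^2\|\Omega-\Omega_0\|_F^2/2}d\Omega=\iint e^{i\langle\Omega_0,y_1-y_2\rangle}g_\sigma(y_1-y_2)\,\mu(dy_1)\,\mu(dy_2).$$

Because $\mu$ is a positive measure, this is greatest at $\Omega_0=0$. Substituting (4.4) in (4.3) proves the lemma. ∎

**5. Randomized Methods.** We now prove (2.1). Let $\mathcal G_t$ be the $\sigma$-field generated by $(M_t,Q,P_{>t})$. These fields decrease with $t$. Put

$$Y_t=\mathbb E[Z_t\mid\mathcal G_t],\qquad\varphi_t=m^{-2}\,\mathbb E\|Z_t-Y_t\|_F^2.$$

By the independence of $Q_{>t}$, the matrix $Y_t$ is a function of $(M_t,F_t)$. Also $\mathbb E[\Theta\mid\mathcal G_t]=Y_t+U_{tT}$. Hence (3.2) and the orthogonality of martingale differences give

$$0\le\varphi_0\le\dots\le\varphi_T\le\varepsilon^2,\qquad\mathbb E\|Y_j+U_{jl}-Y_l\|_F^2=m^2(\varphi_l-\varphi_j)\quad(j<l).\tag{5.1}$$

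A single application of Lemma 4.2 would lose a logarithmic factor, so we descend through a sequence of scales. Put

$$h_0=\lceil16n/w\rceil,\qquad\delta=\varepsilon(2h_0/T)^{1/2},\qquad K=\lceil\tfrac14\log w\rceil.$$

Then

$$\varepsilon w^{-1/4}\le\delta\le C\varepsilon w^{-1/4},\qquad2^K\delta\ge\varepsilon,\qquad h_0K(K+1)\le T.\tag{5.2}$$

For an integer $t_0\in[T/2,T]$, define $t_i=t_{i-1}-ih_0$ for $1\le i\le K$. These times are nonnegative by (5.2).

A given step lies between $t_i$ and $t_{i-1}$ for at most $ih_0$ of the choices of $t_0$, and there are at least $T/2$ choices. The average of $\varphi_{t_{i-1}}-\varphi_{t_i}$ over $t_0$ is therefore at most $i\delta^2$. Since $\sum i4^{-i}=4/9$, we can fix $t_0$ so that

$$\sum_{i=1}^K4^{-i}(\varphi_{t_{i-1}}-\varphi_{t_i})\le\tfrac49\delta^2.\tag{5.3}$$

Let

$$R_i=Y_{t_i}+U_{t_it_{i-1}}-Y_{t_{i-1}}\quad(1\le i\le K),\qquad R_{K+1}=Z_{t_K}-Y_{t_K}.$$

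For $0\le i\le K$, let $\mathcal E_i$ be the event that $\|R_k\|_F\le2^{k+1}\delta m$ for all $k$ with $i<k\le K+1$. It is determined by time $t_i$. Markov's inequality, (5.1)–(5.3) and Lemma 3.2 give

$$\Pr(\mathcal E_0,\ M_{t_0}\in\mathcal L_{t_0})\ge1-\tfrac19-\tfrac1{16}-0.01>\tfrac12.\tag{5.4}$$

Put

$$\theta_i=2^{-i},\qquad\sigma_i=4^{i+1}\delta,\qquad J^{(i)}=J_{t_i}(Y_{t_i},\mathcal E_i;\sigma_i).$$

On $\mathcal E_i$ we have $\|R_{i+1}\|_F\le\theta_i\sigma_im$. In particular, Lemma 4.1(a) and (b) give $J^{(K)}\le e^{3\theta_Km^2}$.

For $1\le i\le K$, we apply Lemma 4.2 from time $t_i$ to time $t_{i-1}$, with $\theta=\theta_i$, $\sigma=\sigma_i$ and $\tau=\sigma_{i-1}$. By (3.3) and (5.2), $252\cdot8^i\delta\le2^{-w/2}$. The left side of (4.2) is therefore

$$(60\cdot2^i)^{2m}(252\cdot8^i\delta)^{ih_0}\le2^{7in}\,2^{-8in}\le\tfrac12,$$

as required. Lemma 4.2, followed by Lemma 4.1(b), yields

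$$J^{(i-1)}\le4e^{(2\theta_i+3\theta_{i-1})m^2}J^{(i)}.$$

Hence $J^{(0)}\le4^Ke^{8m^2}\le e^{Cm^2}$.

On the other hand, (5.4) and Lemma 4.1(c) give

$$J^{(0)}\ge\tfrac14(2^{w+2}\delta)^{-m^2}e^{-Cm^2}.$$

Thus $\delta\ge c2^{-w}$. By (5.2), $\varepsilon\ge cw^{1/4}2^{-w}$, and (2.1) is proved. ∎

**6. Deterministic Methods.** In (5.1) it is the squares of the errors that add. To make the errors themselves add, we replace variance by the mean width of the set of data consistent with a state. We then need a substitute for the conditional mean, and the following lemma supplies it.

Let $f$ be a real function on $\{-1,1\}^m$, with average $\bar f$. Let $\pi$ be a permutation of $1,\dots,m$, and let $u\in\{-1,1\}^m$. Define the vector $\nabla_\pi f(u)$ as follows: its $\pi(i)$th component is the average of $v_{\pi(i)}f(v)$ over those $v$ that agree with $u$ in positions $\pi(1),\dots,\pi(i-1)$.

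This vector is linear in $f$, and it equals $z$ when $f(v)=v'z$. Fixing the coordinates one at a time shows that

$$f(u)=\bar f+u'\nabla_\pi f(u).\tag{6.1}$$

LEMMA 6.1. *Let $f\ge0$, and let $g(v)=\sup_{z\in\mathcal K}v'z$, where $\mathcal K$ is a nonempty set of vectors of length at most $r$. There are sign vectors $u_\pi$ such that*

$$|\nabla_\pi f(u_\pi)|_1\le\bar f\quad\text{for every }\pi,$$

*and such that the average of $|\nabla_\pi g(u_\pi)|_1$ over $\pi$ is at most $4r\sqrt m$.*

*Proof.* Choose the coordinates of $u_\pi$ in the order $\pi$. Give each the sign opposite to that of the corresponding component of $\nabla_\pi f$, or the sign $+$ if that component is zero. By (6.1), $0\le f(u_\pi)=\bar f-|\nabla_\pi f(u_\pi)|_1$.

Now fix $\pi(1),\dots,\pi(i-1)$. This fixes the corresponding coordinates of $u_\pi$ and leaves a subcube with $k=m-i+1$ free coordinates. Let $z(v)$ maximize $v'z$ on the closure of $\mathcal K$. If $\tilde v$ differs from $v$ only in coordinate $p$, then $g(v)-g(\tilde v)\le2|z_p(v)|$. By symmetry,

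$$|g(v)-g(\tilde v)|\le2|z_p(v)|+2|z_p(\tilde v)|.$$

For a free coordinate $p$, the average of $v_pg(v)$ on the subcube is half that of $v_p(g(v)-g(\tilde v))$. Its modulus is therefore at most twice the average of $|z_p(v)|$. The sum of these moduli over the free coordinates is at most $2r\sqrt k$.

When $\pi$ is random, $\pi(i)$ is uniform on the free coordinates. The expected modulus of the $\pi(i)$th component of $\nabla_\pi g(u_\pi)$ is thus at most $2r/\sqrt k$. Summing over $k$ completes the proof. ∎

We now prove (2.2). Let $\mathcal K_t$ be the set of values of $Z_t$ arising from admissible data with a given value of $(M_t,F_t)$. For admissible data $Z_t\in\mathcal K_t$, and we claim that

$$\mathcal K_j+U_{jl}\subset\mathcal K_l\qquad(j\le l).\tag{6.2}$$

Indeed, let the admissible data $(Z^\circ,P^\circ,Q^\circ)$ have the same $(M_j,F_j)$ as $(Z,P,Q)$. Then $(Z^\circ,P^\circ,Q)$ is admissible and has the same $(M_l,F_l)$ as $(Z,P,Q)$. Its value of $Z_l$ is $Z_j^\circ+U_{jl}$, which proves the claim.

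By (6.2) with $l=T$ and Lemma 3.1, corresponding columns of any two members of $\mathcal K_t$ differ by at most $2\varepsilon\sqrt m$ in length. For $u\in\{-1,1\}^m$ put

$$f_{tq}(u)=\sup_{X\in\mathcal K_t}u'Xe_q,\qquad\psi_t=m^{-2}\sum_{q=1}^m\bar f_{tq},$$

with $f_{tq}=0$ if $\mathcal K_t$ is empty. These are functions of $(M_t,F_t)$. They are universally measurable, since they are suprema of Borel functions over the fibers of a Borel map. Linear functions of $u$ have average zero, so (6.2) and Lemma 3.1 give, for admissible data,

$$0\le\psi_0\le\dots\le\psi_T\le\varepsilon.$$

Put

$$h=\lceil4n(\log w)/w\rceil,\qquad d=\lfloor T/h\rfloor,\qquad\delta=\varepsilon/d.$$

Then $c\sqrt w/\log w\le d\le\sqrt w$. Among $d$ consecutive intervals of length $h$ there is one, $(j,l]$, for which the integral of $\psi_l-\psi_j$ over the admissible data is at most $\delta$.

For a permutation $\pi$ and an $m\times m$ sign matrix $W$, let $Y_t^W$ be the matrix with columns $\nabla_\pi f_{tq}(We_q)$. When $\pi$ and $W$ are fixed, this is a function of $(M_t,F_t)$.

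For admissible data and each $q$, apply Lemma 6.1 with $r=2\varepsilon\sqrt m$ and

$$f(u)=f_{lq}(u)-f_{jq}(u)-u'U_{jl}e_q,\qquad g(u)=f_{jq}(u)-u'Z_je_q.$$

Here $f\ge0$ by (6.2). We obtain a sign matrix $W$, depending on $\pi$ and the data, with

$$|Y_l^W-Y_j^W-U_{jl}|_1\le m^2(\psi_l-\psi_j).$$

Moreover, the average of $|Y_j^W-Z_j|_1$ over $\pi$ is at most $8\varepsilon m^2$. Fix a $\pi$ for which the integral of $|Y_j^W-Z_j|_1$ over the admissible data is at most $8\varepsilon m^2$. By Markov's inequality and Lemma 3.2, with probability greater than $1/2$ we have $M_l\in\mathcal L_l$ and

$$|Y_j^W-Z_j|_1\le80\varepsilon m^2,\qquad|Y_l^W-Y_j^W-U_{jl}|_1\le10\delta m^2.$$

On this event, divide the two differences by $\varepsilon$ and $\delta$, respectively, and truncate their entries toward zero. This gives integer matrices $D_1$ and $D_2$, with $|D_i|_1\le80m^2$, such that

$$\|Y_j^W-\varepsilon D_1-Z_j\|_F\le\varepsilon m,\qquad\|Y_l^W-\delta D_2-Y_j^W-U_{jl}\|_F\le\delta m.\tag{6.3}$$

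The number of integer matrices with $|D|_1\le80m^2$ is at most $e^{80m^2}\big(\sum_{k\in\mathbb Z}e^{-|k|}\big)^{m^2}$. There are thus at most $e^{Cm^2}$ triples $(W,D_1,D_2)$. For one *fixed* triple, therefore, (6.3) and $M_l\in\mathcal L_l$ hold together with probability at least $e^{-Cm^2}$.

For that triple put

$$Y=Y_j^W-\varepsilon D_1,\qquad\tilde Y=Y_l^W-\varepsilon D_1-\delta D_2.$$

Let $\mathcal E$ be the event that the first inequality in (6.3) holds, and $\tilde{\mathcal E}$ the event that both hold. Then $Y$ and $\mathcal E$ are determined by time $j$, $\tilde{\mathcal E}$ is determined by time $l$, and $\tilde Y$ is a function of $(M_l,F_l)$.

Lemma 4.1(a) and (b) give $J_j(Y,\mathcal E;\varepsilon)\le e^{3m^2}$. Condition (4.2) holds with $\theta=1$, $\sigma=\varepsilon$ and $\tau=\delta$, since

$$(15d)^{2m}(63\varepsilon)^h\le w^n2^{-wh/2}\le w^{-n}.$$

Lemmas 4.2 and 4.1(b) now give $J_l(\tilde Y,\tilde{\mathcal E};\delta)\le4e^{8m^2}$. By Lemma 4.1(c), the same quantity is at least $(2^w\delta)^{-m^2}e^{-Cm^2}$. Hence $\delta\ge c2^{-w}$. Since $\varepsilon=d\delta$, this proves (2.2) and completes the proof of Theorem 2.1. ∎

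**7. Methods with Postponed Rounding.** We turn to Theorem 2.2. Like algorithm (10.2) of [8], our methods record the subspace spanned by the rows already read. They do so in coordinates that cannot grow.

Let $N=n+1$. For an $(N-k)\times k$ matrix $X$, put

$$H(X)=\begin{bmatrix}0&-X'\\X&0\end{bmatrix},$$

and let $V(X)$ be the span of the first $k$ columns of the orthogonal matrix $e^{H(X)}$. Every $k$-dimensional subspace of $\mathbb R^N$ equals $V(X)$ for some $X$ with $\|X\|\le\pi/2$. This is the usual description by principal angles [7].

Let $C_1$ be a large absolute constant, and put

$$p=\lceil n/w\rceil,\qquad\lambda_k=(2k/N-1)^2,\qquad\delta_k=2^{C_1-w(1+\lambda_k)}.$$

Consider the following algorithm, in which all choices are made by fixed Borel rules.

(0) Start with $V=\{0\}$ and an empty buffer. Perform (i) and (ii) for $k=1,\dots,n$.

(i) Scale row $k$ to unit length, truncate its entries to multiples of $4^{-w}$, and put it in the buffer.

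(ii) If $p$ divides $k$, choose a $k$-dimensional subspace $V(X)$, with $\|X\|\le\pi/2$, that contains $V$ and the buffered rows. Round each entry of $X$ to an adjacent multiple of $\delta_k/\sqrt N$, obtaining $\tilde X$. Store $\tilde X$ in place of its predecessor, set $V=V(\tilde X)$, and empty the buffer.

(iii) After row $n$, choose a unit vector $z$ orthogonal to $V$ and to the buffered rows. If $z_N=0$, replace $z_N$ by $2^{-w}$. Return $\hat x=(z_1,\dots,z_n)'/z_N$.

In the *randomized version*, the entries in (ii) are rounded up or down independently, with probabilities that make the mean error zero. In the *deterministic version*, the directions are chosen to minimize $\|\tilde X-X\|$.

*Proof of Theorem 2.2.* We first count the storage. Since $n$ is large, $w\ge2C_1$ and $\delta_k\le1$. The integer matrix $\sqrt N\tilde X/\delta_k$ has $d_k=N^2(1-\lambda_k)/4$ entries and Frobenius norm at most $3N/\delta_k$. The number of such matrices is at most

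$$e^{9N^2}\Big(\sum_{i\in\mathbb Z}e^{-\delta_k^2i^2}\Big)^{d_k}\le e^{9N^2}(3/\delta_k)^{d_k}.$$

The buffer occupies $O(pNw)=O(N^2)$ bits. The total is therefore at most

$$\tfrac14N^2\big(w-w\lambda_k^2-C_1(1-\lambda_k)\big)+CN^2,$$

where $k$ is the time of the latest rounding and $C$ does not depend on $C_1$. By treating $\lambda_k\le1/2$ and $\lambda_k>1/2$ separately, we see that $w\lambda_k^2+C_1(1-\lambda_k)\ge C_1/2$. Also $wN^2/4\le wn^2/4+N^2$. A sufficiently large $C_1$ thus brings the total below $wn^2/4$.

We next estimate the error. Comparison with a Gaussian integral gives

$$\sum_i\delta_{ip}^{\,r}\le C2^{-rw}\Big(1+\frac N{p\sqrt w}\Big)\le C\sqrt w\,2^{-rw},\qquad r=1,2.\tag{7.1}$$

Normalize $\|\bar A\|=1$, and let $B_0$ consist of the truncated rows with their scaling undone. Then $\|B_0-\bar A\|\le N4^{-w}\le2^{-w}$.

At step $k=ip$, put $H=H(X)$, $\Delta_i=H(\tilde X-X)$ and $G_i=e^{H+\Delta_i}e^{-H}$. The orthogonal matrix $G_i$ carries $V(X)$ onto $V(\tilde X)$. Let $\Pi_i$ project on the first $ip$ coordinates, and define

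$$B_i=B_{i-1}+\Pi_iB_{i-1}(G_i'-I).$$

By induction, the first $ip$ rows of $B_i$ lie in the stored subspace, and the other rows are those of $B_0$. The last $B_i$ therefore annihilates the unit vector chosen in (iii), and

$$\beta\le\Big\|\sum_i\Pi_iB_{i-1}(G_i'-I)\Big\|+2^{1-w}.\tag{7.2}$$

Both $H$ and $\Delta_i$ are skew-symmetric, and

$$G_i-I=\int_0^1e^{s(H+\Delta_i)}\Delta_ie^{-sH}\,ds.$$

With $\Lambda_i=\int_0^1e^{sH}\Delta_ie^{-sH}ds$, it follows that

$$\|G_i-I\|\le\|\Delta_i\|,\qquad\|G_i-I-\Lambda_i\|\le\tfrac12\|\Delta_i\|^2.\tag{7.3}$$

For any directions of rounding, $\|\Delta_i\|=\|\tilde X-X\|\le\sqrt N\delta_{ip}$. Since $2^w\ge n^2$, (7.1) gives $\sum\|\Delta_i\|\le C/n$ and $\sum\|\Delta_i\|^2\le C2^{-w}$. Hence $\|B_i\|\le2$ for all $i$, and

$$\beta\le\|\Sigma\|+C2^{-w},\qquad\text{where }\ \Sigma=\sum_i\Pi_iB_{i-1}\Lambda_i'.$$

Consider the randomized version, and fix unit vectors $y$ and $v$. Given the earlier roundings, the $i$th term of $y'\Sigma v$ is a linear form in the entries of $\tilde X-X$, with coefficient vector of length at most $2\sqrt2$. These entries are independent and have mean zero, and each lies in an interval of length $\delta_{ip}/\sqrt N$. Let $\varrho^2=\sum\delta_{ip}^2$. Hoeffding's bound on the moment generating function, applied successively in $i$, gives

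$$\Pr(|y'\Sigma v|>6\varrho)\le2e^{-9N}.$$

The two unit spheres have $1/4$-nets of at most $9^N$ points each, and $\|\Sigma\|$ is at most twice the maximum of $|y'\Sigma v|$ over these nets [13, Chapter 4]. Thus, by (7.1), $\beta\le Cw^{1/4}2^{-w}$ except with probability $2e^{-4N}$. Since $\beta\le1$ and $w\le n$, the same bound holds for $(\mathbb E\beta^2)^{1/2}$.

The same net argument, applied to one matrix $\tilde X-X$, shows that some choice of directions gives $\|\tilde X-X\|\le C\delta_k$. For the deterministic version, (7.1)–(7.3) therefore give

$$\beta\le C\sum_i\delta_{ip}+2^{1-w}\le Cw^{1/2}2^{-w}.\qquad∎$$

**8. Computational Aspects.** We have charged only for the storage carried between rows. This strengthens Theorem 2.1, which applies regardless of pivoting, scaling, or the use of extra precision within a step.

The methods of Section 7 make use of this freedom. Their purpose is to show how far the lower bounds can go in this model, and no claim is made about their operation counts or scratch space. The constants have not been optimized, and the results are asymptotic in $w$.

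Two questions are left open. One is whether the factor $\log w$ can be removed from (2.2). The other is whether (2.1) extends from mean-square error to methods that may fail completely with a fixed probability.

**9. Relationship to Other Work.** Our model is that of Dagan, Kur and Shamir [4]. Their $\Omega(n^2)$ bound, unlike ours, covers random row order and very small success probabilities. It is obtained by examining the state at one point of the input. An argument of that type gives the leading term of Corollary 2.3. It cannot give the second term, because a single rounding of the kind in Section 7 costs only $O(2^{-w})$.

Clarkson and Woodruff [2] prove storage bounds for regression when entries receive additive updates. Sharan, Sidford and Valiant [12], and the recent preprint [10], bound the number of random equations needed by a method with $O(n^2)$ bits. These results do not address the second-order term found here.

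The additivity of mean-square errors in (5.1) is the principle of distortion accumulation used by Yang, Grover and Kar [14] for sums computed in a network. In their problem each node contributes an independent Gaussian vector of full dimension. Here a row contributes only a modification of rank one, and rounding can be postponed. Lemma 4.2 limits the postponement.

The first half of the proof of that lemma is a Gaussian analog of the inner-product estimate of Chor and Goldreich [1]. The second half, which treats large and small frequencies separately, is in the spirit of Guth, Solomon and Wang [9].

It is well known that random rounding replaces a count of errors by its square root in the error bounds for particular algorithms; see Connolly, Higham and Mary [3]. Our comparison is with all deterministic row methods having the same storage. Dereziński, Mahoney, Meyer and Musco [6] have separated randomized from deterministic solvers with respect to a different resource, the number of matrix-vector products needed for a small backward error.
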